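# Preserving Definite Ancestry across Nested Variable Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

To combine causal graphs learned on overlapping sets of variables, we need to know which of their features survive when more variables are measured. The main theorem of Danks (2003) asserts that a directed path in a partially oriented inducing path graph survives, possibly with different intermediate vertices, in the maximally oriented graph over any larger set. The original argument treats only one member of the equivalence class, and the path it selects need not be directed even there. In this paper, we prove the full theorem from two textbook descriptions of d-separation. One short lemma about maximal separating sets takes the place of the structure theory of Markov equivalence. We also give a much shorter proof of the single-graph statement addressed by the original argument, and a direct proof of the associated edge removal theorem.

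## 1 INTRODUCTION

Different studies of one system rarely measure the same variables, and their records often cannot be pooled. We may nevertheless want to know what a study of all the variables would have found. Danks (2003) showed how to remove some edges from the graph of that hypothetical study, even between variables that were never measured together. His ION algorithm rests on his Theorem 1, which says that definite ancestry passes from a set of variables to each of its supersets.

Later work gave more informative integration algorithms (Tillman, *et al.*, 2008) and examined whether ancestral claims learned from different marginals agree in practice (Roumpelaki, *et al.*, 2016). We know of no later proof of the theorem itself.

Throughout, $G$ is the true directed acyclic graph (DAG), and $\mathbf T\subseteq\mathbf V$ are sets of its vertices. All DAGs are finite. We write $An_H(\cdot)$ for the ancestors in a DAG $H$, and count each vertex as its own ancestor and descendant. Suppose that the independencies over $\mathbf T$ force an edge $X\to Y$. There are two questions to ask:

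1. Does the inducing path graph of $G$ over $\mathbf V$ contain a directed path from $X$ to $Y$?
2. Can one such path be chosen that works for *every* DAG with the same independencies over $\mathbf V$?

The original argument concerns question 1, but the theorem requires question 2. We will see that both answers are "Yes." Section 2 considers possible proof strategies, section 3 gives the results, and section 4 turns to edge removal.

## 2 PROOF STRATEGIES

We use walks, which may revisit vertices, because they can be concatenated freely. Call a walk **O**-*colliding* if every non-endpoint occurrence of a member of **O** is a collider. A walk between distinct $A,B\in\mathbf O$ is *inducing over* **O** if it is **O**-colliding and lies within $An(A,B)$. For paths this is the usual definition, since every vertex on a walk is an ancestor of an endpoint or of a collider. We say that $A$ and $B$ are *adjacent over* **O** if an inducing path over **O** joins them.

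We rely on just two published results.

**(D1)** Distinct $A,B\notin\mathbf S$ are d-connected given **S** iff an **S**-colliding walk joins them within $An(\mathbf S\cup\{A,B\})$. This is the moralization criterion of Lauritzen, *et al.* (1990), with each added moral edge written out as a collider.

**(D2)** $A$ and $B$ are adjacent over **O** iff no subset of $\mathbf O\setminus\{A,B\}$ d-separates them (Verma & Pearl, 1991; see also Spirtes, *et al.*, 1995, Theorem 1).

Two observations follow from the definition.

**(a)** *If an inducing walk between $A$ and $B$ is out of $A$, then $A$ is an ancestor of $B$, and every inducing walk between them is into $B$.* The second vertex is a child of $A$, so by acyclicity it lies in $An(B)$. A walk out of $B$ would likewise make $B$ an ancestor of $A$.

**(b)** *Cutting a closed subwalk out of an inducing walk between $A$ and $B$ leaves an inducing walk, which is into $A$ if the original was.* This holds because both edges at each inner occurrence of a member of **O** point into it. Repeated cutting yields an inducing path.

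Let $\mathcal E(\mathbf O)$ be the class of DAGs, with any latent variables, that have the same d-separations among **O** as $G$. By (D2), its members agree about adjacency over **O**. Define

$$A\Rightarrow_{\mathbf O}B\quad\text{iff}\quad\begin{array}{l}A\text{ and }B\text{ are adjacent over }\mathbf O\text{ and, in every member of }\mathcal E(\mathbf O),\\ \text{every inducing path over }\mathbf O\text{ between them is out of }A.\end{array}$$

A partially oriented inducing path graph (POIPG) over **O** may contain $A\to B$ only if $A\Rightarrow_{\mathbf O}B$ (Spirtes, *et al.*, 1993/2001, 1995). The maximally oriented POIPG contains all such edges. As in Danks's proof, $X$ is a *definite ancestor* of $Y$ in a POIPG when a path of these edges leads from $X$ to $Y$. This is stronger than being an ancestor in every member of the class, a property that is trivially preserved because $\mathcal E(\mathbf V)\subseteq\mathcal E(\mathbf T)$. The directed edges of $G^*$, the *inducing path graph* of $G$ over **V**, are defined in the same way using $G$ alone.

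The natural strategy is to take a directed path from $X$ to $Y$ in $G$ and list its members in **V**. Danks takes a longest such list and argues that it is a directed path in $G^*$. Figure 1 shows that this can fail.

$$W_1\to X\leftarrow W_2\qquad\qquad X\to A\to Z\to B\to Y$$

$$A\leftarrow K\to Z\qquad X\leftarrow J\to B\qquad Z\leftarrow L\to Y$$

*Figure 1: The edges of a DAG, with* $\mathbf T=\{W_1,W_2,X,A,Z,B,Y\}$ *and* $\mathbf V=\mathbf T\cup\{L\}$

The path $X\to A\leftarrow K\to Z\leftarrow L\to Y$ is inducing over **T**. The empty set separates $W_1$ from $W_2$, and $\{X,A,Z,B\}$ separates $W_1$ from $Y$. The FCI algorithm therefore orients $X\to Y$ over **T**. But the only directed path from $X$ to $Y$ in $G$ uses $A\to Z$, whereas $G^*$ has $A\leftrightarrow Z$. The shortcut $X,B,Y$ fails too, since $G^*$ has $X\leftrightarrow B$.

A second strategy is to use the theory of Markov equivalence for ancestral graphs. Zhang (2008) and Ali, *et al.* (2009) show that suitably minimal connecting paths, with colliders as close as possible to the conditioning set, remain connecting in all equivalent graphs. We borrow from them the idea of moving colliders downstream. Their treatment of invariance, however, requires discriminating paths and, in Ali, *et al.*, a recursively defined hierarchy of colliders. We now show how to do without these.

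## 3 PRESERVING ANCESTRY

### 3.1 The Main Theorem

We start by pooling the ancestor relations of the whole class. For $U,W\in\mathbf V$, write $U\preceq W$ if some sequence in **V** leads from $U$ to $W$, with each term an ancestor of the next in *some* member of $\mathcal E(\mathbf V)$. This relation is reflexive and transitive. Put

$$\mathbf P(A,B)=\{U\in\mathbf V: U\preceq A\text{ or }U\preceq B\}.$$

Using this larger relation in the definition of an inducing walk creates no new adjacencies. (All proofs are in the Appendix.)

**Lemma 1:** Let $A,B\in\mathbf V$ be distinct and let $H\in\mathcal E(\mathbf V)$. If a **V**-colliding walk in $H$ joins $A$ and $B$ within $An_H(\mathbf P(A,B))$, then $A$ and $B$ are adjacent over **V**.

The reason is that a maximal separating set, together with $A$ and $B$, contains its observed ancestors in all members of the class at once. Enlarging a separator by ancestors is a standard use of (D1), and Perković, *et al.* (2018) use possible ancestors in a related way to construct adjustment sets.

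By (a), if $U\not\preceq W$, then every inducing path between $U$ and $W$ is into $U$, throughout the class. We can thus build sequences whose colliders are invariant by definition, and use Lemma 1 to shorten them. A minimal such sequence gives the main result.

**Theorem 1** (stated by Danks, 2003)**:** Suppose $\mathbf T\subseteq\mathbf V$, $F$ is any POIPG of $G$ over **T**, and $\pi$ is the maximally oriented POIPG of $G$ over **V**. Then every definite ancestor of $Y$ in $F$ is a definite ancestor of $Y$ in $\pi$.

Our proof is longer than the original argument, which does not reach question 2. For a direct comparison, we separately prove the statement at which that argument aims (Danks's Lemma 1.1). This takes two short paragraphs and needs no cited results. It is not used in the proof of Theorem 1.

**Proposition 1:** If $X\to Y$ in $F$, then $G^*$ contains a directed path from $X$ to $Y$.

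### 3.2 Sample Run of the Proof

In Figure 1, the inducing path over **T** meets **V** in $X,A,Z,L,Y$. Step 1 of the proof discards $A$, because $A\preceq Z$. The remaining sequence, $X,Z,L,Y$, is already minimal.

Step 2 considers the collider $Z$ and its descendant $B$. If any equivalent DAG had an inducing path between them that was into $Z$, Lemma 1 would let us replace $Z$ with $B$, contrary to minimality. Hence $Z\Rightarrow_{\mathbf V}B$. Since $Z$ and $Y$ are not adjacent over **V**, we also get $B\Rightarrow_{\mathbf V}Y$.

The sequence $X,Z,L,Y$ therefore yields an inducing walk over **T** in every equivalent DAG. Step 3 observes that this walk must be out of $X$. Thus $\pi$ contains $X\to Z\to B\to Y$.

## 4 REMOVING EDGES

Directed paths matter for integration because independence propagates backwards along them.

**Theorem 2** (Danks, 2003)**:** Suppose the distribution is Markov and faithful to $G$. Consider a POIPG of $G$ whose variables include $X$, $Y$, and **S**, where $X,Y\notin\mathbf S$. If it contains $Z\to Z_1\to\dots\to Z_m\to Y$, with $m\ge0$ and no $Z_i$ in **S**, then $X\perp\!\!\!\perp Y\mid\mathbf S$ implies $X\perp\!\!\!\perp Z\mid\mathbf S$.

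The original proof appends a directed path of $G$ that avoids **S**. Such a path need not exist, since a POIPG edge can arise from an inducing path with colliders in **S**. Appending the inducing paths themselves makes the theorem an immediate consequence of (D1).

## 5 CONCLUSION

Definite ancestry is preserved in the strong sense originally asserted: a single directed path serves for the entire equivalence class. Beyond (D2), the only fact about Markov equivalence that we needed was Lemma 1. We have not re-examined Danks's Theorems 3 and 4, which concern how to verify the hypothesis of Theorem 2 from local outputs.

This work leaves two natural questions. First, we assumed that there is no selection bias. Observation (a) changes when there is, so the proof does not carry over as it stands. Second, Theorem 1 guarantees a path without naming its intermediate vertices. It would be useful to know when the local outputs alone determine some of them.

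## Appendix

**Lemma 1:** Let $A,B\in\mathbf V$ be distinct and let $H\in\mathcal E(\mathbf V)$. If a **V**-colliding walk in $H$ joins $A$ and $B$ within $An_H(\mathbf P(A,B))$, then $A$ and $B$ are adjacent over **V**.

**Proof:** Suppose not. By (D2), there is a maximal $\mathbf S\subseteq\mathbf V\setminus\{A,B\}$ that d-separates them. Put $\mathbf M=\mathbf S\cup\{A,B\}$. In any member of $\mathcal E(\mathbf V)$, adding to **S** an ancestor of **M** from $\mathbf V\setminus\mathbf M$ preserves the separation: the ancestral set in (D1) is unchanged, and the condition on walks only becomes stricter. By maximality, no member has such an ancestor. Hence $\mathbf P(A,B)\subseteq\mathbf M$. The given walk is then **S**-colliding and lies within $An_H(\mathbf M)$, contradicting (D1). ■

**Theorem 1:** Suppose $\mathbf T\subseteq\mathbf V$, $F$ is any POIPG of $G$ over **T**, and $\pi$ is the maximally oriented POIPG of $G$ over **V**. Then every definite ancestor of $Y$ in $F$ is a definite ancestor of $Y$ in $\pi$.

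**Proof:** We can treat one edge at a time and add one variable at a time. So assume $X\Rightarrow_{\mathbf T}Y$ and $\mathbf V=\mathbf T\cup\{L\}$, with $L\notin\mathbf T$. Adjacency, inducing paths, and $\Rightarrow$ are over **V** unless otherwise stated. We must show that $X\Rightarrow\dots\Rightarrow Y$. Since $\mathcal E(\mathbf V)\subseteq\mathcal E(\mathbf T)$, (a) makes $X$ an ancestor of $Y$ in every $H\in\mathcal E(\mathbf V)$.

Consider a sequence $X=R_0,\dots,R_n=Y$ in $\mathbf V\cap An_G(Y)$, with repetitions allowed, and call its inner terms other than $L$ *posts*. The sequence is a *route* if consecutive terms are adjacent and no post is $\preceq$ either of its neighbors. To *lift* a sequence to $H$, choose an inducing path in $H$ for each consecutive pair and concatenate these pieces. By (a), every post of a route is a collider on every lift.

*Step 1: A route exists.*

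Take an inducing path over **T** between $X$ and $Y$ in $G$. At each collider outside **V**, insert a detour that follows a directed path towards $Y$ as far as the first member of **V**, and returns the same way. Then use (b) to cut out repetitions of members of **V**. We obtain a **T**-colliding walk within $An_G(Y)$ whose colliders all lie in **V**.

Mark some of the members of **V** on this walk, including $X$, $Y$, and $L$ if it occurs, so that each unmarked one is $\preceq$ one of the two marked vertices flanking it. Marking them all is one way to do so; choose a minimal marking. By Lemma 1, consecutive marked vertices are adjacent. If a marked vertex other than $X,Y,L$ were $\preceq$ a marked neighbor, transitivity would allow us to unmark it. Hence the marked vertices form a route.

Now weight each vertex by its number of descendants in $G$, and fix a route whose terms have the least total weight.

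*Step 2: Every post $Z$ has a chain $Z\Rightarrow\dots\Rightarrow Y$.*

We may assume $Z\ne Y$. Take a shortest sequence $Z=U_0,\dots,U_r=Y$ in **V** in which each term is adjacent to, and a $G$-ancestor of, the next. The members of **V** on a directed path in $G$ show that such sequences exist.

Put $B=U_1$, and suppose that some $H\in\mathcal E(\mathbf V)$ has an inducing path $Q$ between $Z$ and $B$ that is into $Z$. Let $R_{j+1},\dots,R_{k-1}$ be the maximal block of consecutive posts that contains $Z$ and whose terms are all $\preceq B$. Then $B\not\preceq R_j$, since otherwise $R_{j+1}\preceq R_j$. Likewise $B\not\preceq R_k$. Lifting the route from $R_j$ to $Z$ and appending $Q$ gives a **V**-colliding walk within $An_H(\mathbf P(R_j,B))$. By Lemma 1, $B$ is adjacent to $R_j$, and symmetrically to $R_k$. If $R_j$ or $R_k$ is a post, then it is not $\preceq B$, by maximality of the block. Replacing the block with $B$ therefore gives a route. It is lighter, because $B$ is a proper descendant of $Z$ in $G$. This contradiction shows that $U_0\Rightarrow U_1$.

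Next suppose $U_{t-1}\Rightarrow U_t$ with $t<r$. By (a), in every $H$ the inducing paths between these two are into $U_t$. If some inducing path between $U_t$ and $U_{t+1}$ were also into $U_t$, then Lemma 1 would make $U_{t-1}$ and $U_{t+1}$ adjacent, shortening the sequence. So $U_t\Rightarrow U_{t+1}$.

*Step 3: The route begins with $\Rightarrow$ edges that lead to a post or to $Y$.*

Take any lift of the route to any $H\in\mathcal E(\mathbf V)$. At most one term is $L$, since we could otherwise cut between two such terms. If both pieces at that term were into it, Lemma 1 would make $X,Y$ a lighter route. So by (a), the term $L$, if present, is an $H$-ancestor of a neighbor. All other terms are $H$-ancestors of $Y$, by Step 2 and (a).

The lift thus lies within $An_H(Y)$, and so is inducing over **T**. By (b) and $X\Rightarrow_{\mathbf T}Y$, it is out of $X$. Since $H$ and the lift were arbitrary, $X\Rightarrow R_1$. If $R_1=L$, the first piece is always into $L$, so the second is always out of $L$, and $L\Rightarrow R_2$. In either case we have reached $Y$ or a post, and Step 2 completes the chain. ■

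**Proposition 1:** If $X\to Y$ in $F$, then $G^*$ contains a directed path from $X$ to $Y$.

**Proof:** Work in $G$, and call a walk *free* if none of its edges is out of a member of **V**. (Free walks trace out the c-components of Tian & Pearl, 2002.) Let $X\to C$ be the first edge of an inducing path over **T** from $X$ to $Y$. No free walk within $An(Y)$ joins $X$ to $C$, since substituting it for that edge would give an inducing walk over **T** into $X$.

Among the descendants of $C$ that have a directed path to $Y$ in $G^*$ (these include $Y$), let $B$ be the earliest in a topological order. Let **D** be the set of vertices joined to $B$ by free walks within $An(B)$. Since $X$ and $C$ are not both in **D**, a directed path $X\to C\to\dots\to B$ has a last vertex $A\notin\mathbf D$. The edge leaving $A$ cannot be free, so $A\in\mathbf V$. That edge, followed by a free walk to $B$, is inducing over **V**. By (a), every inducing path over **V** between $A$ and $B$ is into $B$, so one that was also into $A$ would be free and would put $A$ in **D**. Hence $A\to B$ in $G^*$, and the choice of $B$ forces $A=X$. ■

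**Theorem 2:** Suppose the distribution is Markov and faithful to $G$. Consider a POIPG of $G$ whose variables include $X$, $Y$, and **S**, where $X,Y\notin\mathbf S$. If it contains $Z\to Z_1\to\dots\to Z_m\to Y$, with $m\ge0$ and no $Z_i$ in **S**, then $X\perp\!\!\!\perp Y\mid\mathbf S$ implies $X\perp\!\!\!\perp Z\mid\mathbf S$.

**Proof:** The claim is trivial if $Z\in\mathbf S$, so suppose $Z\notin\mathbf S$. Concatenating inducing paths for the given edges yields, by (a), an **S**-colliding walk from $Z$ to $Y$ within $An_G(Y)$. If $X$ and $Z$ were dependent given **S**, the Markov assumption and (D1) would supply an **S**-colliding walk from $X$ to $Z$ within $An_G(\mathbf S\cup\{X,Z\})$, of length zero if $X=Z$. The two walks together are **S**-colliding and lie within $An_G(\mathbf S\cup\{X,Y\})$. By (D1) and faithfulness, $X$ and $Y$ would be dependent given **S**. ■
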